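# Size Bounds for Eliminating Early Returns and Labelled Breaks from Loop-Free SSA Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A path-merging symbolic executor removes early returns from a code region before turning it into a formula. In the formal semantics of Java Ranger, this step introduces no variables: the code is in static single assignment (SSA) form, so old branch conditions can be evaluated again. We ask how large the output of such a step must be.

We consider loop-free statements and measure size as a syntax tree. The output must be in SSA form, execute the original atomic statements in order, and never read an unassigned variable. For inputs of size $n$ and a budget of $f$ fresh variables, let $g=2+n/(f+1)$. We prove that the worst-case size for early returns is $\Theta(n\log g)$. Without fresh variables this is $\Theta(n\log n)$, whereas Java Ranger's rules can be quadratic.

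We then add Java's labelled breaks. If every sub-statement has at most $k$ exits, for fixed $k\ge4$, the worst case lies between $ng^{\log k-\log\log k-O(1)}$ and $ng^{\log k+O(1)}$, up to factors depending on $k$. If $k$ is unrestricted and $f\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, it is $n^{\Theta(\log n)}$. The lower bounds use no complexity assumption and allow guards to compute with unbounded integers.

## 1 Introduction

Path merging replaces the many paths through a code region by one summary. Java Ranger (JR) [2] builds this summary by removing one language feature at a time. Hussein et al. [1] formalize these transformations and give soundness proofs for them.

Their early-returns elimination has an unusual feature. The customary way to remove a `return` is to record it in a flag. Their rules instead guard the remaining code with an expression that retraces the branches already taken. This works because SSA variables never change. It is also restricted: a variable from a branch that was not taken has no value, and reading it makes execution stuck.

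This raises a question that soundness does not answer. *How much code is needed when a program may recompute its past decisions, but may record only a few of them?* The question also concerns constructs outside the formalization. A labelled `break`, for example, differs from a `return` in having several possible destinations.

In this paper, we answer the question for loop-free statements and for SSA outputs that preserve the sequence of atomic statements. For returns, we find the exact order of the trade-off between size and fresh variables. In particular, linear size requires linearly many fresh variables in the worst case. For labelled breaks with $k$ exits, we find the exponent up to an additive $\log\log k+O(1)$. With unrestricted breaks, polynomial size requires $n^{1-o(1)}$ fresh variables. JR's variable-free approach therefore has no polynomial-size extension to labelled breaks.

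Section 2 gives an overview and Section 3 discusses related work. Section 4 fixes the semantics and proves two shared lemmas. Section 5 treats early returns. Sections 6 and 7 give the upper and lower bounds for labelled breaks, and Section 8 lists limitations. Logarithms are in base 2.

## 2 Overview

We write `x := ?` for a call to a method, specific to `x`, that returns an unknown Boolean. Listing 1 defines a statement $S_m$ of size $\Theta(m)$.

```
S(0) =  skip
S(i) =  p_i := ?;  if p_i then S(i-1) else skip;
        q_i := ?;  if q_i then return 0 else skip
```
*Listing 1: A ladder of early returns.*

A run descends while the $p_i$ are true, and then climbs back until some $q_i$ is true.

JR rewrites $s_1;s_2$ to $s_1';\ \mathtt{if}\ !\pi_r\ \mathtt{then}\ s_2'\ \mathtt{else}\ \mathtt{skip}$, where $\pi_r$ says whether $s_1$ returned. In Listing 1, the call for $q_i$ receives a guard that mentions every level below $i$. The output has size $\Omega(m^2)$.

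Nesting the climb inside the tests of the $q_i$ does not solve the problem. The climb can start at any level, so each level must then retest the $p_i$ above it. Splitting the ladder in the middle and recursing balances these two costs. Section 5 does this for every statement and proves that the result is optimal.

With labelled breaks, a guard must also find out *where* control went. It cannot read a variable from the middle of the run without knowing that this variable was assigned. Section 7 shows that avoiding such guesses takes a great deal of code.

## 3 Related Work

Böhm and Jacopini [3] structure flowcharts using auxiliary variables. Kosaraju [4] and Kozen and Tseng [5] study what cannot be expressed without them. Lipton et al. [6] and Carter et al. [7] prove size lower bounds for restructuring by copying flow-graph nodes. Those bounds do not cover guards that re-evaluate earlier conditions.

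If-conversion [8] has linear size when every guard receives a variable, and recent work on removing Java's `break` statements also uses flags [9]. Guards built from the original conditions appear as gating path expressions [10] and as reaching conditions in decompilation [11]. We know of no earlier tight size bound for early returns, or trade-off between size and SSA flags.

The closest quantitative results concern regular expressions for acyclic automata. Divide and conquer gives length $n^{\log n+O(1)}$ [12, 13], and Section 6 adapts that construction. Gruber and Johannsen [14] proved a lower bound of $n^{\Omega(\log n)}$ using the FORK game of Grigni and Sipser [15]. Cseresnyes and Seiwert [16] raised the constant in the exponent to $1/4-o(1)$ and gave nearly tight bounds for a family of bounded width.

These results constrain guards that are path expressions. Our guards may also use negation, parity, hashing, or arithmetic on an encoding of the whole run. We obtain the same constant $1/4$ for this larger class. Our halving argument is inspired by [15], and charging for each restart along a path is related to Rossman's pathsets [17]. The restriction on reads resembles thrifty branching programs [18] and hazard-free formulas [19]. The tree decomposition we use is the standard one of Brent [20] and Miller and Reif [21].

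## 4 Semantics of Statements with Exits

### 4.1 Grammar

We use the intermediate representation of [1] after $\gamma$-creation, extended with labelled blocks:

$$
\begin{aligned}
e &::= \text{literal}\mid x\mid \mathit{op}\ e\mid e\ \mathit{op}\ e\mid\gamma(e,e,e)\\
s &::= a\mid\mathtt{skip}\mid s;s\mid\mathtt{if}\ e\ \mathtt{then}\ s\ \mathtt{else}\ s\mid\mathtt{return}\ e\mid L{:}\{s\}\mid\mathtt{break}\ L
\end{aligned}
$$

The *atomic statements* $a$ are assignments, calls, field accesses and allocations. The statement $\mathtt{break}\ L$ jumps to the end of the enclosing block $L$. *Size* is the number of nodes in the syntax tree, including expressions.

A *source* is a statement in which every break lies inside its block and every variable is assigned in at most one place. The *exits* of a sub-statement are the labels to which it breaks out, together with $\mathit{ret}$ if it contains a return. The *width* of a source is the largest number of exits of any sub-statement.

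### 4.2 Evaluation Properties

As in [1], we assume the following.

- **Evaluation.** Operators evaluate all their operands. The expression $\gamma(c,e_1,e_2)$ evaluates $c$ and then only the selected branch. Expressions have no side effects and do not access the heap. Reading an unassigned variable is stuck.
- **SSA.** A statement satisfies SSA if no variable is assigned on both sides of any composition $s_1;s_2$ in it. The two branches of a conditional may assign the same variable.
- **Stability.** The initial store binds none of the variables that the statement assigns. Under SSA the store therefore only grows, and an expression that has a value keeps it.

We write $e_1\wedge e_2$ for $\gamma(e_1,e_2,\mathit{false})$ and $e_1\vee e_2$ for $\gamma(e_1,\mathit{true},e_2)$. Both short-circuit from left to right. We write $[e]\,s$ for $\mathtt{if}\ e\ \mathtt{then}\ s\ \mathtt{else}\ \mathtt{skip}$. Our lower bounds hold for any set of unary and binary operators, over any domain of values.

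### 4.3 Eliminations

**Definition 4.1.** An *elimination of a source $s$ with $f$ flags* consists of a statement $t$ and expressions $\pi,\mu$ such that:

1. The statement $t$ satisfies SSA and has no returns, breaks or blocks.
2. Each atomic statement of $t$ is a copy of one in $s$, or an assignment $x:=e$ to a *flag*. The flags are at most $f$ variables that do not occur in $s$, and they may hold any values.
3. For every method table and initial state on which $s$ runs to completion, so does $t$. Apart from flag assignments, it executes the same atomic statements in the same order.
4. In the final store, $\pi$ evaluates to whether $s$ returned. If it did, $\mu$ evaluates to the returned value.

The size of the elimination is $|t|+|\pi|+|\mu|$.

For $f=0$, the statement $t;\,[\pi]\,\mathtt{return}\ \mu$ reaches the same final state as $s$. It also has the form that JR's early-returns elimination produces.

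Let $R(n,f)$ be the maximum, over sources of size at most $n$ without breaks or blocks, of the smallest size of an elimination with $f$ flags. Define $B_k(n,f)$ likewise for sources of width at most $k$, and $B(n,f)$ for all sources. All three are $\Omega(n)$, as a sequence of distinct calls shows. Throughout,

$$g=2+\frac{n}{f+1}.$$

### 4.4 Common Details

Consider a tree in which every internal node has two children and some leaves are marked.

- A *closed piece* is a subtree.
- An *open piece* is a subtree in which one proper subtree is replaced by a hole $\square$.
- A *frame* is an open piece whose hole is a child of its root. The other child is its *side*.

Every open piece is a composition of frames. The *weight* of a piece is its number of marked leaves.

A *decomposition* starts with the whole tree and repeatedly applies three steps. It splits a closed piece $C[u]$ into $C$ and $u$, splits an open piece $C[D]$ into $C$ and $D$, or passes from a frame to its side. The results of a step are the *children* of the piece. Closed pieces of weight at most 1 and open pieces of weight 0 are *terminal*.

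**Lemma 4.2 (Balanced decomposition).** A tree of weight $N$ has a decomposition in which every piece of weight $N'$ has height $O(\log(N'+2))$. For every $G\ge1$, only $O(N/G)$ pieces have weight greater than $G$.

*Proof.* We work in rounds. A round takes a piece of weight $N'$, in at most four steps, to pieces that are terminal or have weight at most $2N'/3$.

For a closed piece, descend into the heavier child until the weight is at most $2N'/3$, and split there. The weight reached exceeds $N'/3$, so both parts qualify.

For an open piece, choose a frame such that the frames above it and those below it each have total weight at most $N'/2$. At most two steps isolate this frame. A third passes to its side, and a fourth splits the side as before if necessary.

The height bound follows. Pieces that start a round and have weight in $(G(3/2)^i,G(3/2)^{i+1}]$ are disjoint, so there are at most $(2/3)^iN/G$ of them. Summing over $i\ge0$ gives the second bound. ∎

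Our lower bounds use sources whose atomic statements all have the form `x := ?`. Any assignment of Boolean answers to these calls is realized by some method table. We fix one initial state.

**Lemma 4.3 (Quiet copies).** Let $s$ be the composition of $2f+1$ variable-disjoint copies of such a source, which has a non-returning run. Let $t$ come from an elimination of $s$ with $f$ flags. Then at least $f+1$ copies are *quiet*, in the following sense. Non-returning answers can be fixed for the earlier copies so that, whenever this copy does not return, $t$ assigns no flag between the copy's first and last calls.

*Proof.* Fix answers copy by copy. If some non-returning answers for the current copy make $t$ assign a flag between its first and last calls, choose them. Otherwise the copy is quiet, and we choose any non-returning answers. Later answers do not affect earlier steps. The resulting run assigns each flag at most once, so at most $f$ copies are not quiet. ∎

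When studying a quiet copy, we keep the earlier answers fixed. All runs then coincide up to its first call. Variables bound before that call are *old*, and they have the same values in all these runs. If the copy does not return, every variable read before its last call is old or belongs to the copy.

## 5 Balanced Early-Returns Elimination

Let $s$ be a source without breaks or blocks. Apply Lemma 4.2 to its statement tree, with all leaves marked. The frames are $u;\square$ and $\square;u$, and conditionals with the hole in one branch.

We use JR's return condition, which we write as $\rho$:

$$
\begin{gathered}
\rho(\mathtt{return}\ e)=\mathit{true},\qquad \rho(a)=\rho(\mathtt{skip})=\mathit{false},\\
\rho(u_1;u_2)=\rho(u_1)\vee\rho(u_2),\qquad
\rho(\mathtt{if}\ c\ \mathtt{then}\ u_1\ \mathtt{else}\ u_2)=\gamma(c,\rho(u_1),\rho(u_2)).
\end{gathered}
$$

For an open piece $C$, let $C^-$ be obtained by replacing each of its frames $\square;u$ by $\square$. Let $\mathrm{hit}(C)$ be a conjunction with one term per frame, outermost first. The term is $\mathit{true}$ for $\square;u$, it is $!\rho(u)$ for $u;\square$, and it is $c$ or $!c$ for a hole in the then-branch or else-branch of a test $c$. Both $\rho$ and $\mathrm{hit}$ have linear size.

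A closed piece $u$ is rewritten to a statement $T(u)$. An open piece is rewritten to two statements, $\mathrm{Pre}(C)$ and $\mathrm{Post}(C)$. Every piece also receives a return expression $M$.

**Leaves.** Set $T(a)=a$ and $T(\mathtt{skip})=T(\mathtt{return}\ e)=\mathtt{skip}$. Set $M(\mathtt{return}\ e)=e$, and $M=\mathit{false}$ for the other leaves.

**Frames.** For a frame $F$ with side $u$, set $M(F)=M(u)$ and use the following table.

| $F$ | $\mathrm{Pre}(F)$ | $\mathrm{Post}(F)$ |
|---|---|---|
| $u;\square$ | $T(u)$ | `skip` |
| $\square;u$ | `skip` | $T(u)$ |
| `if` $c$ `then` $u$ `else` $\square$ | $[c]\,T(u)$ | `skip` |
| `if` $c$ `then` $\square$ `else` $u$ | $[!c]\,T(u)$ | `skip` |

**Splits.**

$$
\begin{aligned}
T(C[u])&=\mathrm{Pre}(C);\ [\mathrm{hit}(C)]\,T(u);\ [!\rho(C^-[u])]\,\mathrm{Post}(C)\\
\mathrm{Pre}(C[D])&=\mathrm{Pre}(C);\ [\mathrm{hit}(C)]\,\mathrm{Pre}(D)\\
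\mathrm{Post}(C[D])&=[\mathrm{hit}(C)]\,\mathrm{Post}(D);\ [!\rho(C^-[D[\mathtt{skip}]])]\,\mathrm{Post}(C)\\
M(C[u])&=\gamma(\mathrm{hit}(C)\wedge\rho(u),\ M(u),\ M(C))\\
M(C[D])&=\gamma(\mathrm{hit}(C)\wedge\rho(D[\mathtt{skip}]),\ M(D),\ M(C))
\end{aligned}
$$

### 5.1 Balanced Elimination is Sound

Fix a completed run of $s$. Give each condition evaluated in that run its value there, and give the other conditions arbitrary truth values. Every statement $u$ assembled from parts of $s$ now has a *trace* $\mathrm{tr}(u)$: the sequence of atomic statements and conditions through which it passes. The expression $\rho(u)$ evaluates only conditions in $\mathrm{tr}(u)$, and says whether $u$ returns.

Put $\mathrm{pre}(C)=\mathrm{tr}(C^-[\mathtt{skip}])$. The expression $\mathrm{hit}(C)$ evaluates only conditions in $\mathrm{pre}(C)$, and says whether control reaches the hole.

The statements deleted in $C^-$ run after everything that is retained. Hence, if $C^-[\mathtt{skip}]$ does not return, we can define $\mathrm{post}(C)$ by $\mathrm{tr}(C[\mathtt{skip}])=\mathrm{pre}(C)\,\mathrm{post}(C)$. For every $u$,

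$$
\mathrm{tr}(C[u])=\mathrm{pre}(C)\cdot\big(\mathrm{tr}(u)\text{ if }\mathrm{hit}(C)\big)\cdot\big(\mathrm{post}(C)\text{ if }C^-[u]\text{ does not return}\big),\tag{1}
$$

where a factor is empty if its condition fails.

In the output, call the occurrence of $c$ in the frame table *primary*, and all its other occurrences *secondary*. A fragment *performs* a word if the atomic statements and primary conditions that it executes spell that word.

**Lemma 5.1 (Recursive rewriting is sound).** The following hold for all pieces.

1. $T(u)$ performs $\mathrm{tr}(u)$, and $\mathrm{Pre}(C)$ performs $\mathrm{pre}(C)$. Each evaluates a secondary occurrence only after its primary one.
2. If $C^-[\mathtt{skip}]$ does not return, then $\mathrm{Post}(C)$ performs $\mathrm{post}(C)$. Each secondary condition that it evaluates occurs in $\mathrm{pre}(C)$ or has already been performed.
3. If $u$ returns, then $M(u)$ evaluates only conditions in $\mathrm{tr}(u)$, followed by the operand of the executed return. The same holds for $M(C)$ and $C[\mathtt{skip}]$.

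*Proof.* We use induction on the decomposition. Leaves and frames are immediate.

The rule for $T(C[u])$ follows the three factors of (1). Its guards evaluate conditions from factors already performed. It runs $\mathrm{Post}(C)$ only when $C^-[u]$, and hence $C^-[\mathtt{skip}]$, does not return.

For $C[D]$, the word $\mathrm{pre}(C[D])$ is $\mathrm{pre}(C)$, followed by $\mathrm{pre}(D)$ if $\mathrm{hit}(C)$ holds. This proves the claim for $\mathrm{Pre}$.

Now assume the hypothesis of (2) for $C[D]$. If $\mathrm{hit}(C)$ holds, the hypothesis also holds for $D$. Apply equation (1) to $u=D[\mathtt{skip}]$ and remove the prefix $\mathrm{pre}(C[D])$. The two remaining factors are those in the rule for $\mathrm{Post}(C[D])$. Its guards evaluate only conditions in $\mathrm{pre}(C[D])$ and in the first of these factors.

For $M(C[u])$, suppose that $C[u]$ returns. If the hole is reached and $u$ returns, apply induction to $u$. Otherwise $C[\mathtt{skip}]$ executes the same return as $C[u]$, and its trace is a subsequence of $\mathrm{tr}(C[u])$, so induction applies to $C$. The case $M(C[D])$ is the same with $u=D[\mathtt{skip}]$. ∎

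**Theorem 5.2 (Balanced elimination is sound).** If $s$ is a source without breaks or blocks, then $(T(s),\rho(s),M(s))$ is an elimination of $s$ with no flags.

*Proof.* Each atomic statement occurs once, so SSA holds. Follow the actual run of $T(s)$ step by step, using Lemma 5.1. Each atomic statement and primary condition is reached in the same state as in $s$. By stability, each secondary condition has the value of its primary one. The run therefore follows the truth values fixed above and never gets stuck. The claims for $\rho(s)$ and $M(s)$ follow in the same way. ∎

### 5.2 Properties of Balanced Elimination

**Lemma 5.3 (Size).** $R(n,f)=O(n\log g)$.

*Proof.* The rules for a piece add code linear in the size of that piece, and pieces at the same depth are disjoint. A piece of size $n'$ and weight $N'$ therefore produces $O(n'\log(N'+2))$ code in total. This settles $f=0$.

In general, call a piece *large* if its weight exceeds $G$. By Lemma 4.2, some $G=O(g)$ leaves at most $(f+1)/10$ large pieces. For every large piece and each of its children, append

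- $r_u:=\rho(u)$ to $T(u)$;
- $h_C:=\mathrm{hit}(C)$ and $b_C:=\rho(C^-[\mathtt{skip}])$ to $\mathrm{Pre}(C)$;
- $r_C:=\rho(C[\mathtt{skip}])$ to $\mathrm{Post}(C)$.

This uses at most nine flags per large piece, hence at most $f$. By Lemma 5.1, each right-hand side is defined where it stands.

Next, express the guards and right-hand sides of each large piece through its children's flags. For a frame with side $u$, replace $\rho(u)$ by $r_u$. For a split, use

$$
\begin{gathered}
\mathrm{hit}(C)=h_C,\qquad \mathrm{hit}(C[D])=h_C\wedge h_D,\\
\rho(C^-[v])=b_C\vee(h_C\wedge\rho(v)),\qquad \rho(C[v])=\rho(C^-[v])\vee r_C,\\
\rho(u)=r_u,\qquad\rho(D^-[\mathtt{skip}])=b_D,\qquad\rho(D[\mathtt{skip}])=b_D\vee r_D.
\end{gathered}
$$

The statements read only assigned flags. Indeed, flags of $u$ or $D$ are read only when $h_C$ holds, and $r_C$ is read only when the guard of $\mathrm{Post}(C)$ held.

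For the return expression, the rules maintain the following invariant from the root down. The expression $M(u)$ is reached only if $T(u)$ ran. The expression $M(C)$ is reached only if $\mathrm{Pre}(C)$ ran and either $b_C$ holds or $\mathrm{Post}(C)$ ran. In particular, $M(C[D])$ reads $r_D$ only when $h_C$ holds and $b_D$ fails. Then $b_{C[D]}$ fails, so $\mathrm{Post}(C[D])$ and $\mathrm{Post}(D)$ ran.

A large piece now adds constant-size code, plus a constant number of copies of its condition if it is a conditional frame. This is $O(n)$ in total. The maximal pieces that are not large are disjoint and produce $O(n\log g)$ code. ∎

### 5.3 Balanced Elimination is Optimal

**Lemma 5.4 (The ladder is hard).** The variables of a quiet copy of $S_m$ occur at least $\frac12m\log m$ times in $t$.

*Proof.* For $1\le j\le m$, let $X_j$ be the run in which $p_m,\dots,p_{j+1}$ are true, $p_j$ is false, and every $q_i$ is false. It calls $q_j,\dots,q_m$. Let $Y_i$ be like $X_i$, except that $q_i$ is true. It calls no $q$ other than $q_i$. For $j\le i$, the only variables of the copy that can be bound to different values in $X_j$ and $Y_i$ are $p_i$ and $q_i$.

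We use one consequence of SSA.

> (∗) If $X_j$ enters a sub-statement $v$ of $t$ that contains a call for $q_i$, and $j\le i$, then $X_j$ calls $q_i$ inside $v$.

Otherwise $X_j$ enters both $v$ and a call for $q_i$ outside $v$. Their lowest common ancestor is then a composition that assigns $q_i$ on both sides.

Call a leaf of the statement tree of $t$ *live* if it is a call for some $q_i$ and some $X_j$ executes it. Form a reduced tree from the live leaves and the nodes that have live leaves under both children. Merge each connected group of conditionals in this tree into one *choice node*. A run enters at most one child of a choice node. Order these children by the least $j$ for which $X_j$ executes a live leaf in them.

Let $\lambda_i$ be the leaf at which $X_i$ and $Y_i$ call $q_i$. Let $o_i$ be the number of occurrences of $p_i$ and $q_i$ in $t$. We find such occurrences beside the path to $\lambda_i$.

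*Composition.* Let $U$ be the side that does not contain $\lambda_i$. The run $Y_i$ enters $U$ and calls no $q$ there.

Some $X_j$ with $j\le i$ does call a $q$ in $U$. To see this, take a live leaf of $U$, say for $q_l$. If $l\le i$, take any $X_j$ that executes it. If $l>i$, apply (∗) to $X_i$.

The runs $X_j$ and $Y_i$ must part at a guard in $U$ before that call. This guard reads a variable that has different values in the two runs. By quietness the variable belongs to the copy, so $U$ mentions $p_i$ or $q_i$.

*Choice node.* Suppose that $\lambda_i$ lies in child number $\kappa$. Each earlier child is entered by some $X_j$ with $j\le i$. By (∗), that run calls $q_i$ under the choice node, and hence in that child. So each of the $\kappa-1$ earlier children mentions $q_i$.

Suppose that the path has $\sigma$ compositions, and choices $\kappa_1,\dots,\kappa_\tau$. The subtrees just considered are disjoint from each other and from $\lambda_i$. Therefore

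$$o_i\ge1+\sigma+\sum_l(\kappa_l-1).$$

Encode the path by one bit for each composition and by the word $1^{\kappa-1}0$ for each choice. No two choice nodes are adjacent, so $\tau\le\sigma+1$. The codeword has length $\sigma+\tau+\sum_l(\kappa_l-1)\le2o_i$.

The $m$ codewords are prefix-free. By Kraft's inequality and convexity, their total length is at least $m\log m$. ∎

**Theorem 5.5 (Early returns).** For eliminations in the sense of Definition 4.1, uniformly in $f\ge0$,

$$R(n,f)=\Theta\!\left(n\log\Big(2+\frac n{f+1}\Big)\right).$$

*Proof.* Lemma 5.3 gives the upper bound. If $g$ is below a suitable constant, the lower bound $\Omega(n)$ suffices. Otherwise compose $2f+1$ copies of $S_m$, with $m=\Theta(g)$ chosen so that the size is at most $n$. Lemmas 4.3 and 5.4 give $|t|\ge\frac12(f+1)m\log m$. ∎

## 6 Labelled-Break Elimination

Let $s$ have size at most $n$ and width at most $k$. We build a flow graph in which each sub-statement $u$ owns at most $k+3$ vertices. These are $\mathrm{in}(u)$, a vertex $\mathrm{mid}(u)$ if $u$ is a composition, and $\mathrm{out}(u,X)$ for each exit $X$ and for $X=\mathit{normal}$. The edges are as follows.

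- A leaf has an edge from its in-vertex to the appropriate out-vertex.
- A composition $u=u_1;u_2$ has $\mathrm{in}(u)\to\mathrm{in}(u_1)$ and $\mathrm{out}(u_1,\mathit{normal})\to\mathrm{mid}(u)\to\mathrm{in}(u_2)$.
- A conditional on $c$ has edges labelled $c$ and $!c$ from its in-vertex to those of its branches.
- A block $u=L{:}\{u_1\}$ has $\mathrm{in}(u)\to\mathrm{in}(u_1)$ and $\mathrm{out}(u_1,L)\to\mathrm{out}(u,\mathit{normal})$.
- Every remaining $\mathrm{out}(u_i,X)$ leads to $\mathrm{out}(u,X)$, where $u$ is the parent of $u_i$.

Unlabelled edges have label $\mathit{true}$. The graph is acyclic, and we fix a topological order. A run follows a path from $\mathrm{in}(s)$. Edges join vertices of equal or adjacent statement nodes, and a path visits at most one out-vertex of each node.

### 6.1 Path Guards are Sound

**Lemma 6.1 (Path guards).** Let $U$ be a connected, possibly empty, set of at most $G$ statement nodes, where $G\ge1$. For vertices $p<q$, there is an expression $E_U(p,q)$, built by $\wedge$ and $\vee$ from at most $(48(k+2))^{1+\log G}$ edge labels and literals, with the following properties. If a run visits $p$, then:

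1. $E_U(p,q)$ evaluates only conditions at vertices of the run that precede $q$.
2. It is true exactly when the run goes from $p$ to $q$ with all intermediate vertices owned by $U$.

*Proof.* If $U$ is empty, take the label of the edge $p\to q$, or $\mathit{false}$ if there is no such edge.

Otherwise choose a centroid $u$ of $U$. Removing it leaves at most three components, each with at most $|U|/2$ nodes. If it leaves none, use the empty set as the only component. A path can meet the vertices of $u$ in at most $4(k+2)$ different sequences. Each sequence cuts the path into at most four segments, and the interior of each segment belongs to one component.

Take the disjunction over those sequences that lie strictly between $p$ and $q$. For each, take the conjunction of its segments in order. For each segment, take the disjunction of the recursive expressions over the components.

A segment is evaluated only after its starting vertex has been shown to lie on the run. Both properties follow by induction. Each halving multiplies the number of labels and literals by at most $48(k+2)$. ∎

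### 6.2 Properties of Labelled-Break Elimination

**Lemma 6.2 (Size).** For fixed $k\ge1$, $B_k(n,f)=O_k(ng^{\log k+O(1)})$, where the constant in the exponent is absolute. Also, $B(n,0)\le n^{\log n+O(1)}$.

*Proof.* Let $G=\min(n,\lceil(k+3)g\rceil)$. Repeatedly select a lowest statement node whose remaining subtree has more than $G$ nodes, and discard that subtree. This selects fewer than $n/G$ nodes, and none if $G=n$. Deleting the selected nodes from the original tree leaves components with at most $G$ nodes.

Give a flag to every vertex of a selected node. This uses at most $f$ flags. Call these vertices and $\mathrm{in}(s)$ *anchors*, using the literal $\mathit{true}$ as the flag of $\mathrm{in}(s)$. Set $\mathrm{reach}(\mathrm{in}(s))=\mathit{true}$. For every other vertex $v$, set

$$\mathrm{reach}(v)=\bigvee_{z,U}\big(\mathrm{flag}_z\wedge E_U(z,v)\big).$$

Here $z$ ranges over the possible last anchors before $v$, and $U$ over the components, or the empty set, through which a path can continue from $z$ to $v$. At most three components are relevant, so there are $O(kG)$ terms.

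Process the vertices in topological order. At an anchor $v\ne\mathrm{in}(s)$, emit $\mathrm{flag}_v:=\mathrm{reach}(v)$. At $v=\mathrm{in}(a)$, emit $[\mathrm{reach}(v)]\,a$. Let $\pi$ be the disjunction of the reach expressions of the return statements. Let $\mu$ be the corresponding chain of $\gamma$-expressions over their operands.

By induction, when the output arrives at $v$, it has executed exactly the atomic statements of the run that precede $v$. By Lemma 6.1 and stability, $\mathrm{reach}(v)$ is then defined and correct. Each assignment occurs once, so SSA holds.

There are $O(kn)$ reach expressions. A given condition occurs in only $O(kG)$ of them, since an edge used in $E_U(z,v)$ ends in $U$ or at $v$. The total size is therefore

$$O\big(nk^2G^2(48(k+2))^{1+\log G}\big).$$

This gives the first claim. For the second, take $k=G=n$. ∎

## 7 The Lower Bound for Labelled Breaks

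### 7.1 The Source Program

Fix $r\ge1$ and $d\ge0$. Put $w=2^r$ and $\ell_e=3\cdot2^e-1$, so that $\ell_0=2$ and $\ell_e=2\ell_{e-1}+1$. For each position $1\le i\le r\ell_d$ and each $\sigma\in\{0,1\}^r$, define a cell

```
x[i,σ] := ?;
if x[i,σ] then break (i+1, σ'1) else break (i+1, σ'0)
```

Here $\sigma'$ is $\sigma$ without its first bit, and every label beyond the last position is `end`.

List the cells lexicographically as $K_1,K_2,\dots$, and let $L_j$ be the pair $(i,\sigma)$ of $K_j$. Put $P_1=K_1$ and $P_{j+1}=L_{j+1}{:}\{P_j\};K_{j+1}$. The source $Q_{r,d}$ is the last $P_j$, enclosed in a block labelled `end`. It has size $O(r2^{r+d})$. Its width is at most $2w$, since the exits of a sub-statement belong to at most two positions.

A run is described by a bit string $y_1\dots y_{r\ell_d}$. With $y_i=0$ for $i\le0$, it calls $x[i,y_{i-r}\dots y_{i-1}]$ at position $i$ and receives the answer $y_i$. We choose $y$ uniformly at random and divide it into $\ell_d$ *blocks* of $r$ bits.

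Fix a quiet copy of $Q_{r,d}$. A *probe* is a call for, or a read of, one of its variables in $t$. A probe of $x[i,\sigma]$ has *level* $\lceil i/r\rceil$, and it is *legal* if $\sigma=y_{i-r}\dots y_{i-1}$.

The answer and legality of a probe of level $j$ depend only on blocks $j-1$ and $j$. For $j\ge2$, a fixed probe of level $j$ is legal with probability $1/w$, independently of the blocks up to $j-2$.

### 7.2 Evaluating a Piece on Its Own

View $t$, including its expressions, as a binary tree. Its leaves are calls, variables, literals and `skip`. Give unary operators and flag assignments a dummy second child. Represent conditionals and $\gamma$-expressions as $\mathrm{test}(c,\mathrm{pair}(A,B))$. Mark the probes and apply Lemma 4.2.

We evaluate this tree on $y$ with the following total conventions.

- A probe of $x[i,\sigma]$ yields $y_i$, whether or not it is legal.
- An old variable yields its fixed value.
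- Other variables and undefined operations yield $\mathit{false}$, and a non-Boolean condition counts as false.
- Assignments have no effect.

By quietness, this evaluation follows the real run up to the last call of the copy.

Any piece can be evaluated on its own, skipping its hole, given two bits of advice. The first bit selects a branch if the root of the piece is a pair node. The second gives the outcome of the innermost test of the piece whose condition contains the hole, if there is one.

These bits suffice because the value of the hole can influence control in the piece only through that test. This is why the operators and the range of values do not matter.

Each piece therefore has at most four *strategies*. A strategy produces a sequence of probes, each determined by the answers to the earlier ones. On any $y$, the probes that a strategy makes within a child piece are either none or the sequence of one of the child's strategies. To obtain that strategy, take the advice from the parent's evaluation.

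### 7.3 Crossing Probability

For $a\ge0$, a probe of level $j$ in a sequence is an *$a$-jump* if $j\ge a+2$ and all earlier probes have level at most $j-2$.

For $a<b$, a sequence *crosses* $(a,b]$ if it contains a probe of level at least $b$, and every probe up to and including the first such probe is legal and is not an $a$-jump. That first probe then has level exactly $b$.

Let $W(P,a,b)$ be the event that some strategy of the piece $P$ crosses $(a,b]$. This event depends only on the blocks up to $b$. It implies $W(P,a',b')$ whenever $a\le a'<b'\le b$.

For $0\le e\le d$, let $\alpha(P,e)$ be the largest conditional probability of $W(P,a,a+\ell_e)$, over all $0\le a\le\ell_d-\ell_e$ and all values of the blocks up to $a$. Such a crossing needs at least two probes, so $\alpha(P,e)=0$ for terminal pieces.

**Lemma 7.1 (Crossing recurrence).** If $P$ is not terminal and $1\le e\le d$, then

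$$\alpha(P,e)\le\sum_{P'\text{ child of }P}\alpha(P',e)+\frac{16}{w}\,\alpha(P,e-1).$$

*Proof.* Fix $a$ and the blocks up to $a$. Put $m=a+\ell_{e-1}$ and $b=a+\ell_e=m+1+\ell_{e-1}$.

Suppose that a strategy of $P$ crosses $(a,b]$. Its first probe of level $b$ lies in a child $P'$, which is following some strategy $A$. All probes of $A$ up to this point are legal. Thus either $A$ crosses $(a,b]$, or its first $a$-jump is legal and has level at most $b$. The first alternative accounts for the sum.

For the second alternative, fix one of the at most eight strategies $A$ of the children. Let $J_j$ be the event that its first $a$-jump has level $j$. These events are disjoint. Both $J_j$ and the identity of the jumping probe are determined by the blocks up to $j-2$. Given those blocks, the jump is legal with probability $1/w$.

*Late jumps, $m+2\le j\le b$.* The event $W(P,a,b)$ implies $W(P,a,m)$, which is determined by the blocks up to $m\le j-2$. These cases have total probability at most

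$$\frac1w\sum_j\Pr[W(P,a,m)\cap J_j]\le\frac{\alpha(P,e-1)}{w}.$$

*Early jumps, $a+2\le j\le m+1$.* The event that the first jump is legal and has such a level has probability at most $1/w$. It is determined by the blocks up to $m+1$. Given those blocks, $W(P,m+1,b)$ has probability at most $\alpha(P,e-1)$. Since $W(P,a,b)$ implies $W(P,m+1,b)$, these cases also contribute at most $\alpha(P,e-1)/w$.

Summing over the eight strategies proves the lemma. ∎

**Lemma 7.2 (Many probes are needed).** There is an absolute constant $C\ge1$ such that a quiet copy of $Q_{r,d}$ has at least $(2^r/(Cr))^d$ probes in $t$.

*Proof.* If a piece $P$ has weight $N_P$ and height at most $h$, we claim that

$$\alpha(P,e)\le N_P\,(16/w)^e\binom{h+e}{e}.$$

This is clear for terminal pieces. It is also clear for $e=0$, because $\alpha(P,0)\le1$ and a piece without probes never crosses. Otherwise, use Lemma 7.1 and induction on $h+e$. The weights of the children sum to $N_P$, and

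$$\binom{h-1+e}{e}+\binom{h+e-1}{e-1}=\binom{h+e}{e}.$$

Now let $P$ be the whole tree, with $N$ probes. A real run makes its calls in order of position and reads only variables already assigned. Hence it crosses $(0,\ell_d]$, and $\alpha(P,d)=1$. In particular, $N\ge2$.

If $d=0$ or $N\ge w^d$, we are done. Otherwise Lemma 4.2 gives $h=O(\log N)=O(rd)$. Then

$$\binom{h+d}{d}\le\big(3(h+d)/d\big)^d\le(O(r))^d,$$

so $1\le N\,(O(r)/w)^d$. ∎

### 7.4 The Size of Labelled-Break Elimination

**Theorem 7.3 (Labelled breaks).** For eliminations in the sense of Definition 4.1, with $g=2+n/(f+1)$, the following hold.

1. There is an absolute constant $c$ such that, for every fixed $k\ge4$,
$$\Omega_k\big(ng^{\log k-\log\log k-c}\big)\le B_k(n,f)\le O_k\big(ng^{\log k+c}\big).$$
2. As $g\to\infty$,
$$g^{\frac14\log g-O(\log\log g)}\le B(n,f)\le n^{\log n+O(1)}.$$

In particular, $B(n,f)=n^{\Theta(\log n)}$ if $f\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Moreover, $B(n,f)=n^{O(1)}$ requires $f+1\ge n/2^{O(\sqrt{\log n})}$.

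*Proof.* The upper bounds are Lemma 6.2. For the lower bounds, compose $2f+1$ copies of $Q_{r,d}$. The result has size $O((f+1)r2^{r+d})$ and width at most $2^{r+1}$. By Lemmas 4.3 and 7.2, each of its eliminations with $f$ flags has size at least

$$(f+1)\big(2^r/(Cr)\big)^d.$$

For (1), take $r=\lfloor\log k\rfloor-1$ and $d=\log g-O_k(1)$, and use $f+1\ge n/g$. If $g$ is too small for this choice, it is bounded in terms of $k$, and the bound $\Omega(n)$ suffices.

For (2), take $r=d=\frac12(\log g-\log\log g)-O(1)$. The two final claims follow from (2). ∎

## 8 Limitations

**Size measure.** We count syntax-tree nodes in the worst case. A representation that shares subterms can be smaller, and naming a shared term in this language takes a flag. We make no claim about solver time or typical programs.

**Scope of the lower bounds.** They concern Definition 4.1. They do not cover reassignable flags, flags stored in the heap, or changes to the atomic statements. They also use the rule that reading an unassigned variable is stuck, so they do not apply directly to a final logical formula in which every variable has a value.

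**Labelled breaks.** These are our extension of the language in [1], and we do not model $\phi$-statements at the ends of blocks. A gap of $\log\log k+O(1)$ remains in the exponent for width $k$. For small $k$, Theorem 5.5 can give the better lower bound.

## 9 Conclusion

We studied how much code is needed to replace jumps in loop-free SSA programs by re-evaluated conditions. Early returns can be removed without fresh variables at a logarithmic overhead, which is optimal and improves on JR's quadratic rules. Fresh variables reduce the overhead only to $\Theta(\log(2+n/(f+1)))$. For labelled breaks, the exponent grows as the logarithm of the number of exits, and unrestricted breaks require $n^{1-o(1)}$ fresh variables for polynomial size.
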